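# On the number of components needed for strong consistency of normal mixture posteriors when the variance is infinite

Claude

*Autonomous unpublished manuscript*

SUMMARY

Consistency theory for Bayesian finite normal mixtures relies on the data having finite variance. One might hope that this is unnecessary, because a spare component could absorb the extreme observations. We show that, for any fixed bound $K$ on the number of components and any positive continuous prior density, the predictive distribution sends all its mass to infinity exactly when the variance is infinite. For tails of index $\alpha<2$ the components form a cascade, with weights asymptotic to reciprocal products of iterated logarithms of $n$. These weights depend on neither the sampling distribution nor the prior, subject to a mild tail condition on the latter. If the bound $K_n=o(n)$ may grow, the posterior is strongly consistent if and only if $K_n-\log^* n\to\infty$. For the Student $t_2$ distribution the threshold is $\frac12\log^* n$.

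Keywords: BAYESIAN INFERENCE, HEAVY TAILS, HELLINGER DISTANCE, ITERATED LOGARITHM, MISSPECIFICATION.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $f_0$ on the line, and suppose that they are modeled by the normal mixture

$$f_\psi(x)=\sum_{j=1}^k w_j\,\phi(x|\theta_j),\qquad \theta_j=(\mu_j,\sigma_j),\quad 1\le k\le K, \tag{1}$$

with a prior on $\psi=(k,w,\theta_1,\dots,\theta_k)$.

Cheng and Sahu (2002) study strong consistency of the posterior when $f_0$ is itself of the form (1). They use a known bound $K$, and an integrability condition of Wald type on each component, their Assumption (B1)(iii). For a normal component, with expectations taken under $f_0$, this condition says that the variance is finite. Both hypotheses fail for the Cauchy density, although it is a scale mixture of normals. We ask whether a mixture can succeed when each of its components fails the condition, and how large $K$ must then be.

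The usual theory does not apply, because an $f_0$ with infinite variance is at infinite Kullback-Leibler distance from every finite normal mixture (Nguyen, 2026, Theorem 3.4). So there is no pseudo-true parameter in the sense of Berk (1966). The results for finite normal mixtures of Norets and Pelenis (2012) and Coretto and Hennig (2024) require a second moment. Barron *et al.* (1999), Cai *et al.* (2021) and Bariletto and Walker (2026) assume Kullback-Leibler support. Tokdar (2006) and Naulet and Rousseau (2016) allow heavy tails, but with no bound on the number of components. Roeder and Wasserman (1997) obtain consistency with a bound that grows with $n$. We know of no earlier result showing that a minimum rate of growth is needed. The closest negative result is that of Hennig (2004), in which an outlier moved to infinity breaks down at least one component of a maximum likelihood fit.

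In this paper we show that, for fixed $K$, infinite variance carries off all of the fitted mass. For tails of index below two, each further component slows the escape by exactly one logarithm, and we find the asymptotic weight and scale of every component. We also give a necessary and sufficient condition on a growing bound $K_n$ for strong consistency.

Section 2 contains the assumptions and preliminary lemmas. The results are stated and proved in Section 3, and applied to Student $t$ data in Section 4.

## 2 Model and Assumptions

We use the prior of Cheng and Sahu (2002), but let $K=K_n$ depend on $n$. The number of components equals $k$ with probability $\rho_{nk}$, $k\le K_n$. Given $k$, the weights are uniform on the simplex and, independently, the $\theta_j$ are drawn independently from a density $\pi$ on $\Theta=\mathbb R\times(0,\infty)$. We omit the ordering of the means, which does not affect the distribution of $f_\psi$. Write $\Pi_n$ for the prior, $Q_n$ for the posterior, and

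$$m_n=\int\prod_{i=1}^n f_\psi(X_i)\,d\Pi_n(\psi).$$

This is almost surely finite and positive.

**Assumption (P1).** The density $\pi$ is continuous and positive on $\Theta$, $K_n=o(n)$, and $\min_{k\le K_n}\rho_{nk}\ge e^{-o(n)}$.

**Assumption (P2).** For every $\varepsilon>0$ we have $\inf_{|\mu|\le1}\pi(\mu,\sigma)\ge\exp(-\sigma^\varepsilon)$ for all sufficiently large $\sigma$.

The usual normal and inverse gamma priors, conjugate or independent, satisfy these conditions on $\pi$. No upper bound on the tails of $\pi$ is imposed.

Let $P_0$ and $P_\psi$ be the distributions with densities $f_0$ and $f_\psi$. Let $P_n$ be the empirical distribution, and write $P_n[g;A]=\int_A g\,dP_n$. Put

$$G(t)=P_0(|X|>t),\qquad V(t)=E_0[X^2;|X|\le t],\qquad U(t)=E_0\min(X^2,t^2),$$

and let $G_n,V_n,U_n$ be the empirical versions.

**Assumption (T).** We have $\int f_0\log^+f_0<\infty$, and one of the following holds.

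(i) $G$ is regularly varying with index $-\alpha$, $0<\alpha<2$. We then set $d=1$ and $\gamma=1/\alpha-1/2$.

(ii) $G(t)\sim\kappa t^{-2}$ with $\kappa>0$. We then set $d=2$, $\alpha=2$ and $\gamma=1/2$.

Let $\log^{(i)}$ denote the $i$-fold logarithm, and put $\ell_0=n$ and $\ell_i=\log^{(i)}n$. Define $\log^* n$ as the largest $i$ with $\ell_i\ge1$. Karamata's theorem (Bingham *et al.*, 1987) when $d=1$, and direct integration when $d=2$, give

$$\frac{V(t)}{t^2G(t)}\sim\begin{cases}1/(2\gamma),& d=1,\\ 2\log t,& d=2,\end{cases}\qquad\quad \log U(t)\sim\log V(t)\sim2\gamma\log^{(d)}(t^\alpha). \tag{2}$$

Throughout, $c$ and $C$ denote positive non-random constants that do not depend on $n$ and may change from line to line.

**Lemma 1**

*Under Assumption (T), put $b=4/\alpha$ and fix $t_0$ with $V(t_0)>0$. Almost surely the following hold.*

*(i) For large $n$, $G_n(t)\le Ct^{-\alpha/2}$ for all $t>0$, and $\max_i|X_i|\le n^b$.*

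*(ii) The ratios $G_n/G$, $V_n/V$ and $U_n/U$ tend to one uniformly on $[t_0,n^{1/8}]$.*

*(iii) $\log P_n[x^2]\sim2\gamma\ell_d$.*

*(iv) For each $\varepsilon\in(0,1/8]$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for large $n$,*

$$\log U_n(\ell_i^{\,\varepsilon})\ge c_\varepsilon\ell_{i+d}\quad\text{for all } i\ge0 \text{ with }\ell_{i+d}\ge C_\varepsilon. \tag{3}$$

**Proof:** Part (i) follows from the strong law for $|X|^{\alpha/2}$, since the first bound gives $G_n(n^b)<1/n$.

By the Dvoretzky-Kiefer-Wolfowitz inequality, $\sup_t|G_n-G|=O(n^{-1/3})$ almost surely. Integration by parts shows that $V_n-V$ and $U_n-U$ are $O(t^2n^{-1/3})$. Since $G(t)\ge ct^{-2}$ for $t\ge t_0$, we obtain (ii). Part (iv) follows from (ii) and (2).

For (iii), first let $d=1$. If $\beta<\alpha$, then $\sum X_i^2\le(\sum|X_i|^\beta)^{2/\beta}=O(n^{2/\beta})$. If $\beta>\alpha$, the probability that $\max|X_i|\le n^{1/\beta}$ is at most $\exp\{-nG(n^{1/\beta})\}$, which is summable. Letting $\beta\to\alpha$ gives the claim.

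For $d=2$ we have $P_n[x^2]\ge U_n(n^{1/8})\ge c\log n$. For the upper bound we use a theorem of Feller (1946): if the $Y_i$ are i.i.d., $E|Y_1|=\infty$, $a_n/n$ is nondecreasing and $\sum P(|Y_1|\ge a_n)<\infty$, then $\sum_{i\le n}Y_i=o(a_n)$ almost surely. Take $Y_i=X_i^2$ and $a_n=n(\log n)^{1+\varepsilon}$, with $\varepsilon>0$ arbitrary. □

We measure the size of a component by $r(\theta)=1+|\mu|+\sigma$, and write $r_j=r(\theta_j)$.

**Lemma 2**

*Let $Y$ have density $\phi(\cdot|\theta)$, and let $r=r(\theta)$.*

*(i) $P(|Y|\le T)\le(1+3T)/r$ for all $T\ge0$.*

*(ii) $E[\,r\exp\{Y^2/(8r^2)\}(1+|Y|)^{-2}]\le11$.*

*(iii) Given $\eta>0$ there is $\lambda>1$, not depending on $\theta$, such that*

$$P(T<|Y|\le2T)\le\eta\,P(|Y|>T/2)\quad\text{whenever } T\ge1\text{ and } r\notin[T/\lambda,\lambda T].$$

**Proof:** (i) Both $\sigma\phi(x|\theta)$ and $|x-\mu|\phi(x|\theta)$ are at most $1/2$. Multiply the inequality $r\le1+|x|+|x-\mu|+\sigma$ by $\phi(x|\theta)$ and integrate over $[-T,T]$.

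(ii) We have $x^2/(8r^2)\le(x-\mu)^2/(4\sigma^2)+1/4$. The expectation is therefore at most $\sqrt2e^{1/4}rE(1+|Y'|)^{-2}$, where $Y'\sim N(\mu,2\sigma^2)$. By (i),

$$E(1+|Y'|)^{-2}=\int_0^\infty2(1+T)^{-3}P(|Y'|\le T)\,dT\le6/r.$$

(iii) If $r>\lambda T$, then (i) gives $P(|Y|\le2T)\le7/\lambda$, which suffices for large $\lambda$. If $r<T/\lambda$ and $\lambda\ge4$, put $y=T/\sigma\ge\lambda$. The ratio of the two probabilities is at most $2\bar\Phi(3y/4)/\bar\Phi(y/2)$, where $\bar\Phi$ is the standard normal tail. This tends to zero as $y\to\infty$. □

As in Diebolt and Robert (1994), we introduce allocations $z_i\in\{1,\dots,k\}$. We continue to write $Q_n$ for the joint posterior

$$m_n^{-1}\prod_i w_{z_i}\phi(X_i|\theta_{z_i})\,d\Pi_n(\psi).$$

Given $\psi$, the $z_i$ are independent, and $z_i=j$ with probability $w_j\phi(X_i|\theta_j)/f_\psi(X_i)$.

Let the cluster $\{X_i:z_i=j\}$ have size $n_j$, mean $a_j$ and variance $v_j$ (with divisor $n_j$). Put

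$$p_j=n_j/n,\qquad M_j=n^{-1}\sum_{i:z_i=j}X_i^2.$$

When $v_j>0$, also put

$$D_j(\theta)=\Big\{\log\frac{\sigma}{\sqrt{v_j}}+\frac{v_j}{2\sigma^2}-\frac12\Big\}+\frac{(a_j-\mu)^2}{2\sigma^2}.$$

Both terms of $D_j$ are nonnegative.

**Lemma 3**

*Under $Q_n$, conditionally on $(k,z)$, the following hold.*

*(i) $E\sum_j|w_j-p_j|\le\sqrt{k/n}+2k/n$. If $k$ is bounded and $n_j\to\infty$, then $w_j/p_j\to1$ in probability.*

*(ii) If $D_j(\theta)-D_j(\theta')\ge\delta$ for all $\theta\in A$ and $\theta'\in A'$, then $\theta_j\in A$ has probability at most $e^{-n_j\delta}/\pi(A')$.*

**Proof:** The weights are Dirichlet$(1+n_1,\dots,1+n_k)$. So $w_j$ has mean $\bar w_j=(n_j+1)/(n+k)$ and variance at most $\bar w_j/n$, and (i) follows from the Cauchy-Schwarz and Chebyshev inequalities. The density of $\theta_j$ is proportional to $\pi(\theta)e^{-n_jD_j(\theta)}$, which gives (ii). □

## 3 Posterior Behavior of the Mixture Model

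The posterior is *strongly consistent* if $Q_n(\|f_\psi-f_0\|_1>\varepsilon)\to0$ almost surely for every $\varepsilon>0$. The Hellinger distance gives the same notion. Let $\hat P_n=\int P_\psi\,dQ_n$ be the predictive distribution. We say that the posterior is *tight* if the sequence $\hat P_n$ is almost surely tight. We say that it *escapes* if $\hat P_n[-T,T]\to0$ almost surely for every $T$.

**Theorem 1**

*Suppose that Assumptions (P1), (P2) and (T) hold, and let $\Delta_n=K_n-d^{-1}\log^* n$.*

*(i) The posterior is strongly consistent if and only if $\Delta_n\to+\infty$. Otherwise some weak neighborhood of $P_0$ has posterior probability tending to zero almost surely along a subsequence.*

*(ii) The posterior is tight if and only if $\Delta_n$ is bounded below.*

*(iii) The posterior escapes if and only if $\Delta_n\to-\infty$.*

The next theorem describes how the escape occurs. Limits of quantities that depend on $(\psi,z)$, including those expressed by $\sim$ and $o(\cdot)$, are in $Q_n$-probability for almost every data sequence. Let $q(y)=\inf\{t:G(t)\le1/y\}$.

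**Theorem 2**

*Suppose that Assumptions (P1), (P2) and (T) hold and that $K$ is fixed. Then $Q_n(k=K)\to1$ almost surely. With the components labeled so that $\sigma_1>\dots>\sigma_K$, we have $\mu_j/\sigma_j\to0$ and*

$$w_j\sim\frac1{\ell_{dj}\,\ell_{dj+1}\cdots\ell_{dK-1}},\qquad\log\sigma_j\sim\gamma\,\ell_{dj},\qquad 1\le j\le K, \tag{4}$$

*where the product is empty, and equal to one, when $j=K$. More precisely,*

$$\sigma_1^2\sim\frac{P_n[x^2]}{w_1},\qquad\sigma_j\sim\frac{q(1/w_{j-1})}{\sqrt{2\gamma\,\ell_{d(j-1)}}},\quad2\le j\le K. \tag{5}$$

For fixed $K$, escape itself needs neither (T) nor (P2).

**Theorem 3**

*Suppose that Assumption (P1) holds and that $K$ is fixed, and let $f_0$ be any density. The posterior is tight if $E_0X^2<\infty$, and escapes if $E_0X^2=\infty$.*

In Sections 3.1 to 3.3 we assume (P1), (P2) and (T). All statements there refer to almost every data sequence and to sufficiently large $n$.

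### 3.1 Bounding the Sizes of the Components

Put

$$k_n=\min\{K_n,\lfloor d^{-1}\log^* n\rfloor\},\qquad B_n=\ell_{dk_n}\ge1.$$

Along any subsequence, $B_n$ is bounded if $\Delta_n$ is bounded below, and $B_n\to\infty$ if $\Delta_n\to-\infty$. Since $e^x\ge2x$,

$$\ell_{dj}\ge2^{k_n-j}B_n,\qquad0\le j\le k_n. \tag{6}$$

**Lemma 4**

*We have $m_n\ge\exp(-CnB_n)$. If $\Delta_n\to\infty$, then also $m_n\ge e^{-o(n)}\prod_if_0(X_i)$.*

**Proof:** Let $f^*$ be a mixture, depending on $n$, with at most $\min(K_n,\log n)$ components. Suppose that each component $\theta^*$ either belongs to a fixed finite set or has the form $(0,\sigma^*)$ with $1\le\sigma^*\le n^{b+1}$. We first show that

$$m_n\ge e^{-o(n)}\prod_if^*(X_i). \tag{7}$$

Fix $\varepsilon\in(0,1)$. If $1+\varepsilon\le\sigma/\sigma^*\le1+2\varepsilon$ and $|\mu-\mu^*|\le\varepsilon\min(1,\sigma^*)$, then

$$\sup_x\frac{\phi(x|\theta^*)}{\phi(x|\theta)}=\frac\sigma{\sigma^*}\exp\frac{(\mu-\mu^*)^2}{2(\sigma^2-\sigma^{*2})}\le e^{3\varepsilon}.$$

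By (P1) and (P2), these $\theta$ have prior probability at least $e^{-\sqrt n}$. Given $k$, the weights satisfying $w_j\ge e^{-\varepsilon}w_j^*$ for all $j$ have probability $(1-e^{-\varepsilon})^{k-1}$. Hence $f_\psi\ge e^{-4\varepsilon}f^*$ everywhere, on a set of prior probability $e^{-o(n)}$. As $\varepsilon$ is arbitrary, (7) follows.

Now write $k=k_n$, and let $h_n$ be the $k$-component mixture with

$$\mu_j^*=0,\qquad\sigma_j^*=\ell_{dj-1}^{\,b+1},\qquad w_j^*\propto2^j.$$

Then $w_j^*\ge2^{j-k-1}$ and $h_n\le1$. Put $t_j=\ell_{d(j-1)}^{\,b}$. The sets $S_j=\{t_{j+1}<|x|\le t_j\}$, $j<k$, and $S_k=\{|x|\le t_k\}$ cover the sample, by Lemma 1(i). Keeping only the $j$th component and using (6), we get

$$-\log h_n(x)\le C\ell_{dj}+x^2/(2\sigma_j^{*2}).$$

We also have $U_n(t_j)\le C\ell_{dj-1}^{\,2b}$. For $d=1$ this is the bound $U_n(t)\le t^2$. For $d=2$ it follows from Lemma 1(ii) when $j\ge2$, and from Lemma 1(iii) when $j=1$. Lemma 1(i) gives $P_n(S_j)\le C\ell_{dj}^{-2}$ for $j<k$. Therefore

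$$P_n[-\log h_n;S_j]\le C/\ell_{dj}\le C2^{j-k}\quad(j<k),\qquad P_n[-\log h_n;S_k]\le CB_n. \tag{8}$$

Summing over $j$ and applying (7) with $f^*=h_n$ proves the first assertion.

Suppose that $\Delta_n\to\infty$. Then $B_n$ and $\sigma_k^*$ are bounded, so $h_n\ge h$, where $h(x)=ce^{-x^2/2}$. For each fixed integer $R$, $t_{k-R}$ is also bounded in $n$. By (8),

$$\lim_{T\to\infty}\limsup_n P_n[-\log h_n;|x|>T]=0.$$

Given $\varepsilon\in(0,1/2)$, we can thus choose a non-random $T$ with

$$\limsup_nP_n[\log^+f_0-\log(\varepsilon h_n);|x|>T]\le\varepsilon.$$

Finite normal mixtures are $L_1$-dense among densities, so some sequence of them converges to $f_0$ almost everywhere. For any such mixture $g$, the function $\log[f_0/\{(1-\varepsilon)g+\varepsilon h\}]$ is at most $\log^+f_0+C$ on $[-T,T]$. Its limit along the sequence is at most $-\log(1-\varepsilon)<2\varepsilon$. By Fatou's lemma, there is a finite mixture $g$ with

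$$E_0\Big[\log\frac{f_0}{(1-\varepsilon)g+\varepsilon h};|X|\le T\Big]\le2\varepsilon.$$

The mixture $f^*=(1-\varepsilon)g+\varepsilon h_n$ eventually has at most $\min(K_n,\log n)$ components. By the strong law, $\limsup P_n[\log(f_0/f^*)]\le3\varepsilon$. Apply (7), and let $\varepsilon\to0$ along a sequence. □

This bound limits how much of the sample can be allocated to large components, and how far the remaining observations can lie from the origin. Define

$$J=\sum_{j=1}^k\Big(p_j\log r_j+\frac{M_j}{8r_j^2}\Big).$$

**Lemma 5**

*There is a constant $C_1$ such that $Q_n(J>C_1B_n)\to0$.*

**Proof:** Let

$$H(x_1,\dots,x_n)=\int\sum_z\prod_i\frac{w_{z_i}\phi(x_i|\theta_{z_i})\,r_{z_i}\exp\{x_i^2/(8r_{z_i}^2)\}}{(1+|x_i|)^2}\,d\Pi_n(\psi).$$

By Lemma 2(ii), the Lebesgue integral of $H$ is at most $11^n$. Hence $E_0[H/\prod f_0(X_i)]\le11^n$. Markov's inequality and the Borel-Cantelli lemma show that eventually

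$$m_n\,E_{Q_n}(e^{nJ})\prod_i(1+|X_i|)^{-2}=H(X_1,\dots,X_n)\le22^n\prod_if_0(X_i).$$

Both $\log^+f_0(X)$ and $\log(1+|X|)$ are integrable. The strong law and Lemma 4 therefore give $E_{Q_n}e^{nJ}\le e^{CnB_n}$. Another use of Markov's inequality completes the proof. □

Until the end of Section 3.3 we label the components so that $r_1\ge\dots\ge r_k$. Put

$$L_j=\log r_j,\qquad p_{<j}=p_1+\dots+p_{j-1},\qquad N_j=M_j+\dots+M_k,$$

with empty sums equal to zero. Directly from the definitions,

$$U_n(t)\le N_j+t^2p_{<j},\qquad N_j\le8r_j^2J,\qquad p_{<j+1}\le J/L_j. \tag{9}$$

The first inequality holds for $j\le k+1$, and the others for $j\le k$.

**Lemma 6**

*There are constants $c_2,C_2>0$ with the following property. If $J\le C_1B_n$, then every $j$ with $1\le j\le k_n$ and $\ell_{dj}\ge C_2$ satisfies*

$$j\le k,\qquad\log N_j\ge3c_2\ell_{dj},\qquad L_j\ge c_2\ell_{dj}.$$

**Proof:** Let $c_2=c_{1/8}/4$, with $c_{1/8}$ as in (3). We use induction on $j$. Each inequality below holds once $C_2$ is large enough, independently of $j$ and $n$.

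Put $t=\ell_{d(j-1)}^{1/8}$. If $j\ge2$, the induction hypothesis gives $t^2\le L_{j-1}$, so that $t^2p_{<j}\le J\le C_1\ell_{dj}$. This conclusion is trivial if $j=1$. By (3) and (9),

$$N_j\ge\exp(4c_2\ell_{dj})-C_1\ell_{dj}\ge\exp(3c_2\ell_{dj}).$$

In particular $N_j>0$, so $j\le k$. Finally, (9) gives $2L_j\ge3c_2\ell_{dj}-\log(8C_1\ell_{dj})\ge2c_2\ell_{dj}$. □

### 3.2 Locating the Threshold for Consistency

**Proof of Theorem 1:** *Parts (ii) and (iii).* Along a subsequence on which $\Delta_n\to-\infty$, we eventually have $k_n=K_n$, and $B_n\to\infty$. By Lemmas 5 and 6, every component has $\log r_j\ge c_2B_n$ with posterior probability tending to one. Lemma 2(i) then gives $\hat P_n[-T,T]\to0$.

Along a subsequence on which $\Delta_n$ is bounded below, Lemma 5 gives $\sum_{r_j>R}p_j\le C/\log R$ with posterior probability tending to one. By Lemma 3(i) and Chebyshev's inequality,

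$$\limsup\hat P_n(|x|>T)\le C/\log R+R^2/T^2$$

for every $R>1$, so $\hat P_n$ is tight along that subsequence. These two statements imply (ii) and (iii).

*Necessity in (i).* Suppose that $\Delta_n$, and hence $K_n-k_n$, is bounded above along a subsequence. We work on the event $J\le C_1B_n$. For large $R$, Lemma 6 shows that $r_j>R$ whenever $j\le k_n$ and $c_2\ell_{dj}>\log R$. By (6),

$$\#\{j:r_j\le R\}\le C\log\log R. \tag{10}$$

Put $\eta=2^{-\alpha-1}(1-2^{-\alpha})$. By regular variation there is $T_0\ge1$ such that $G(T)-G(2T)>\eta G(T/2)$ for all $T\ge T_0$. Take $\lambda$ from Lemma 2(iii), and let $T_i=T_0\lambda^{3i}$. Since $P_0$ has no atoms,

$$\mathcal N=\{P:P(T_i<|x|\le2T_i)>\eta P(|x|>T_i/2),\ i=1,\dots,m\}$$

is a weak neighborhood of $P_0$ for each $m$.

The $m$ intervals $[T_i/\lambda,\lambda T_i]$ are disjoint, and by (10) they contain $O(\log m)$ of the $r_j$. For a sufficiently large fixed $m$, one of them therefore contains none. Apply Lemma 2(iii) at this $T_i$ to every component and sum with the weights $w_j$. This shows that $P_\psi\notin\mathcal N$. Hence $Q_n(\mathcal N)\to0$ along the subsequence.

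*Sufficiency in (i).* We follow the testing argument of Schwartz (1965), with tests of the kind used by Devroye and Lugosi (2001). Fix $\delta>0$. Choose step functions within $\delta$ in $L_1$ of $f_0$ and of the standard normal density, and call the former $u_0$. By affine changes of variable, each $f_\psi$ is within $\delta$ of a step function $u$ with $O(K_n)$ jumps. The set $A=\{u>u_0\}$ belongs to the class $\mathcal A_n$ of unions of at most $CK_n$ intervals. If $\|f_\psi-f_0\|_1>12\delta$, then

$$P_\psi(A)-P_0(A)\ge\int(u-u_0)^+-2\delta\ge\tfrac12\|f_\psi-f_0\|_1-4\delta>2\delta.$$

The Vapnik-Chervonenkis inequality (Devroye *et al.*, 1996, Theorem 12.5) states that, under sampling from any $P$,

$$\Pr\Big(\sup_{A\in\mathcal A_n}|P_n(A)-P(A)|>\delta\Big)\le8\,\mathcal S_n\,e^{-n\delta^2/32},$$

where $\mathcal S_n$ is the largest number of subsets that $\mathcal A_n$ cuts from $n$ points. Here $\mathcal S_n\le\sum_{i\le2CK_n}\binom ni=e^{o(n)}$.

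The event $\mathcal E_n=\{\sup_{\mathcal A_n}|P_n-P_0|\le\delta\}$ therefore occurs eventually almost surely under $P_0$. Under each $P_\psi$ with $\|f_\psi-f_0\|_1>12\delta$, it has probability at most $e^{-n\delta^2/33}$. By Fubini's theorem,

$$E_0\Big[1_{\mathcal E_n}\int_{\|f_\psi-f_0\|_1>12\delta}\prod_i\frac{f_\psi(X_i)}{f_0(X_i)}\,d\Pi_n\Big]\le e^{-n\delta^2/33}.$$

So the inner integral is eventually below $e^{-n\delta^2/34}$. The corresponding integral over all $\psi$ is at least $e^{-o(n)}$ by Lemma 4, and the ratio tends to zero. □

### 3.3 Finding the Weights and Scales

**Proof of Theorem 2:** Here $k_n=K$ and $B_n=\ell_{dK}$. By Lemmas 5 and 6 we may assume that $k=K$, that $J\le C_1\ell_{dK}$, and that the bounds of Lemma 6 hold for every $j\le K$.

*Step 1: separation of scales.* By (9),

$$p_{<j}\le C\ell_{dj}/\ell_{dj-1}. \tag{11}$$

In particular $p_K\to1$. We show by downward induction that

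$$\log(1/p_j)=o(\ell_{dj}),\qquad\log L_j=o(\ell_{dj}). \tag{12}$$

The second relation follows from the first, because $L_j\le J/p_j$. The first holds for $j=K$.

Suppose that (12) holds for $j+1$. Then $L_{j+1}=\ell_{dj+d-1}^{\,o(1)}$, and (9) gives $\log N_{j+1}=o(\ell_{dj+d-1})$. Take $t=\ell_{dj-1}^{\,\varepsilon}$ with $0<\varepsilon\le1/8$. By (3), $U_n(t)\ge N_{j+1}+1$, so (9) gives $p_{<j+1}\ge t^{-2}$. By (11), $p_{<j}=o(t^{-2})$. Thus $\log(1/p_j)\le2\varepsilon\ell_{dj}+1$. Since $\varepsilon$ is arbitrary, (12) holds for $j$.

The argument also shows that $L_{j+1}$ and $\log N_{j+1}$ are $o(\ell_{dj})$. Consequently

$$L_{j+1}=o(L_j)\quad(j<K),\qquad N_j\sim M_j,\qquad p_{<j+1}\sim p_j. \tag{13}$$

*Step 2: the parameters given the allocations.* Let $s_j^2=M_j/p_j=a_j^2+v_j$. Then $\log s_j\ge c_2\ell_{dj}$ and $s_j\le n^b$. Split the cluster at $|x|=\sqrt{s_j}$, and apply the Cauchy-Schwarz inequality to the outer part. This gives

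$$|a_j|/s_j\le s_j^{-1/2}+\{G_n(\sqrt{s_j})/p_j\}^{1/2}\to0,$$

by Lemma 1(i) and (12).

So there is a non-random sequence $\delta_n\to0$, for the given data, such that with posterior probability tending to one every cluster satisfies

$$n_j\ge\sqrt n,\qquad s_j\le n^b,\qquad1+|a_j|\le\delta_ns_j.$$

This event depends only on $(k,z)$ and not on the labeling, so we may condition on $(k,z)$ and use Lemma 3.

On $A'=\{|\mu|\le1,\ s_j\le\sigma\le s_j+1\}$, the function $D_j$ tends to zero uniformly. Also $\pi(A')\ge\exp(-n^{1/4})$ by (P2). Hence $D_j(\theta_j)\to0$, and

$$w_j\sim p_j,\qquad\sigma_j\sim s_j,\qquad\mu_j=o(\sigma_j). \tag{14}$$

Thus $r_j\sim\sigma_j$, and by (13) our labeling agrees with that in the theorem. We also have $w_1\sigma_1^2\sim N_1=P_n[x^2]$. By (12) and Lemma 1(iii), $L_1\sim\gamma\ell_d$.

*Step 3: the allocations given the parameters.* By (12) and (14), uniformly in $x$,

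$$e_j(x):=-\log\{w_j\phi(x|\theta_j)\}=(1+o(1))\Big(L_j+\frac{x^2}{2\sigma_j^2}\Big).$$

Fix $j\ge2$ and $\varepsilon\in(0,1)$, and put

$$\tau=\sigma_j\sqrt{2L_{j-1}}.$$

Then $\tau\to\infty$, and Step 1 gives $\log\tau=o(\ell_{d(j-1)})$. In particular $\log\tau=o(L_{j-1})$ and $\tau=n^{o(1)}$.

If $|x|\le(1-\varepsilon)\tau$ and $j'<j$, then

$$e_{j'}(x)-e_j(x)\ge\{1-(1-\varepsilon)^2-o(1)\}L_{j-1}\ge\varepsilon L_{j-1}/2.$$

If $|x|>(1+\varepsilon)\tau$ and $j'\ge j$, put $y=x^2/(2\sigma_j^2)>(1+\varepsilon)^2L_{j-1}$. Since $\sigma_{j'}\le\sigma_j=o(\sigma_{j-1})$,

$$e_{j'}(x)-e_{j-1}(x)\ge\{1-(1+\varepsilon)^{-2}-o(1)\}y\ge\varepsilon y/2.$$

Call $X_i$ *misplaced* if $|X_i|\le(1-\varepsilon)\tau$ and $z_i<j$, or if $|X_i|>(1+\varepsilon)\tau$ and $z_i\ge j$. Given $\psi$, this has probability at most $Ke^{-\varepsilon L_{j-1}/2}$ in the first case and $Ke^{-\varepsilon y/2}$ in the second. In either case the probability multiplied by $1+X_i^2$ is at most $e^{-\varepsilon L_{j-1}/3}$, because $\log\tau$ and $\log\sigma_j$ are $o(L_{j-1})$. By Markov's inequality,

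$$W:=n^{-1}\sum_{X_i\text{ misplaced}}(1+X_i^2)=o(\tau^{-2}).$$

By the definition of $W$,

$$G_n((1+\varepsilon)\tau)-W\le p_{<j}\le G_n((1-\varepsilon)\tau)+W,$$

$$V_n((1-\varepsilon)\tau)-W\le N_j\le V_n((1+\varepsilon)\tau)+W.$$

Now use Lemma 1(ii), the bound $G(t)\ge ct^{-2}$ and the regular variation of $G$ and $V$, and let $\varepsilon\to0$. With (13) and (14), we obtain

$$w_{j-1}\sim G(\tau),\qquad w_j\sigma_j^2\sim V(\tau). \tag{15}$$

*Step 4: solving the recursion.* From (15), (2) and the definition of $\tau$,

$$\frac{w_j}{w_{j-1}}\sim2L_{j-1}\frac{V(\tau)}{\tau^2G(\tau)}\sim\begin{cases}L_{j-1}/\gamma,&d=1,\\4L_{j-1}\log\tau,&d=2.\end{cases} \tag{16}$$

Taking logarithms gives

$$\alpha\log\tau\sim\log(1/w_{j-1})=\log(1/w_j)+\log L_{j-1}+o(\log\tau).$$

By (12) and Lemma 6, $\log(1/w_j)=o(\log L_{j-1})$. Hence $\alpha\log\tau\sim\log L_{j-1}$. By (15) and (2),

$$2L_j\sim\log(w_j\sigma_j^2)\sim2\gamma\log^{(d)}L_{j-1}.$$

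Starting from $L_1\sim\gamma\ell_d$, we get $L_j\sim\gamma\ell_{dj}$ for every $j$. The right side of (16) is therefore asymptotic to $\ell_{j-1}$ if $d=1$, and to $\ell_{2j-2}\ell_{2j-1}$ if $d=2$. Since $w_K\to1$, this proves (4). Finally, (15) and regular variation give $\tau\sim q(1/w_{j-1})$, which proves (5). □

### 3.4 Removing the Tail Assumptions

**Proof of Theorem 3:** We return to unordered labels. Fix $\varepsilon>0$, and let $A'=[0,1]\times[1,2]$. By the Glivenko-Cantelli theorem there is $\delta>0$ such that eventually every interval of length $2\delta$ has $P_n$-mass below $\varepsilon/2$. Every cluster with $p_j\ge\varepsilon$ then has $v_j\ge\delta^2/2$.

Suppose that $E_0X^2<\infty$. These clusters also have $a_j^2+v_j\le C/\varepsilon$, so $D_j$ is bounded on $A'$ by a constant $C'$. The set $\{D_j\le C'+1\}$ lies in $\{r(\theta)\le R\}$ for some $R$ not depending on $n$. By Lemma 3, $\sum_{r_j>R}w_j\le K\varepsilon+o(1)$. Tightness follows.

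Now suppose that $E_0X^2=\infty$. For $R\ge1$ let

$$\mathcal C(R)=\{(w,\mu,\sigma):w\ge1/R,\ |\mu|\le R,\ 1/R\le\sigma\le R\}.$$

*Step 1: no component stays in $\mathcal C(R)$.* Let $\mathcal F(R,R')$ be the event that some component lies in $\mathcal C(R)$ and none lies in $\mathcal C(R')\setminus\mathcal C(R)$. It suffices to find, for each $R$, an $R'>R$ with $Q_n(\mathcal F(R,R'))\to0$. Indeed, iterating this choice gives $R=R_0<\dots<R_K$. If a component lies in $\mathcal C(R_0)$, then one of the $K$ sets $\mathcal C(R_{i+1})\setminus\mathcal C(R_i)$ contains no component, and $\mathcal F(R_i,R_{i+1})$ occurs.

On $\mathcal F(R,R')$ write $f_\psi=f_{\rm in}+f_{\rm out}$, where $f_{\rm in}$ is the sum over the components in $\mathcal C(R)$. Let $\psi'$ be obtained by doubling $\sigma_j$ for these components. Since $(x-\mu)^2\ge x^2/2-R^2$, each of them satisfies

$$\frac{\phi(x|\mu,2\sigma)}{\phi(x|\mu,\sigma)}=\frac12\exp\frac{3(x-\mu)^2}{8\sigma^2}\ge\frac13\exp\frac{x^2}{6R^2}.$$

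Hence, for all $x$,

$$\log\frac{f_{\psi'}(x)}{f_\psi(x)}\ge-\log6+\frac{x^2}{6R^2}\,1\{f_{\rm out}(x)\le f_{\rm in}(x)\}. \tag{17}$$

Choose $T$ with $V(T)\ge18R^2+2$. On $[-T,T]$ we have $f_{\rm in}\ge\eta$ for some $\eta=\eta(R,T)>0$. Choose $\zeta>0$ so that every interval of length $2\zeta$ has $P_0$-mass at most $1/(2KT^2)$. We have

$$\phi(x|\theta)\le\min\{\sigma^{-1},\ |x-\mu|^{-1},\ \sigma(x-\mu)^{-2}\}.$$

For $R'$ large enough, every component outside $\mathcal C(R')$ therefore satisfies $w\phi(x|\theta)\le\eta/K$ when $|x|\le T$ and $|x-\mu|>\zeta$. So $f_{\rm out}\le f_{\rm in}$ on $[-T,T]$, except on at most $K$ intervals of length $2\zeta$.

By the Glivenko-Cantelli theorem, eventually $P_n[x^2;f_{\rm out}\le f_{\rm in}]\ge V(T)-2$, uniformly on $\mathcal F(R,R')$. By (17), the likelihood at $\psi'$ then exceeds that at $\psi$ by a factor of at least $e^{(3-\log6)n}\ge e^n$.

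For fixed $k$ and a fixed set of doubled components, the map $\psi\mapsto\psi'$ is injective with constant Jacobian. It changes the prior density by a bounded factor, because $\pi$ is continuous and positive. Changing variables and summing over the finitely many cases gives $Q_n(\mathcal F(R,R'))\le Ce^{-n}$.

*Step 2: no spike in a bounded region carries appreciable weight.* Let $p_j\ge\varepsilon$, and put $S(\mu)=v_j+(a_j-\mu)^2\ge\delta^2/2$. If $|\mu|\le R$ and $\theta'\in A'$, then

$$S(\mu')\le2S(\mu)+2(R+1)^2\le CS(\mu).$$

Hence

$$D_j(\theta)-D_j(\theta')\ge\log(\sigma/2)+\tfrac12S(\mu)(\sigma^{-2}-C)\ge1$$

whenever $\sigma$ is below some $\sigma_0=\sigma_0(\varepsilon,R)>0$. By Lemma 3(ii), the posterior probability that some component has $p_j\ge\varepsilon$, $|\mu_j|\le R$ and $\sigma_j<\sigma_0$ tends to zero.

Combine the two steps with Lemma 3(i). For each $R$, with posterior probability tending to one, every component with $w_j\ge2\varepsilon$ has $r_j>R$. By Lemma 2(i),

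$$\limsup_n\hat P_n[-T,T]\le2K\varepsilon+(1+3T)/R.$$

Let $R\to\infty$ and then $\varepsilon\to0$. □

## 4 Example: Student $t$ Data

Let $f_0$ be the $t_\nu$ density. Take a normal prior for $\mu$, an inverse gamma prior for $\sigma^2$, and a uniform prior for $k$ on $\{1,\dots,K_n\}$, with $K_n=o(n)$. Assumptions (P1) and (P2) hold. For $\nu\le2$, Assumption (T) holds with $\alpha=\nu$.

By Theorem 3, for fixed $K$ the posterior is tight when $\nu>2$ and escapes when $\nu\le2$. By Theorem 1, strong consistency holds if and only if

$$K_n-\log^* n\to\infty\quad(\nu<2),\qquad K_n-\tfrac12\log^* n\to\infty\quad(\nu=2).$$

Thus $K_n\to\infty$ is not enough, even though the models then approximate $f_0$ arbitrarily well in Hellinger distance.

For the Cauchy distribution, $\gamma=1/2$ and $q(y)\sim(2/\pi)y$, where $\pi$ now denotes the usual constant. With $K=2$, Theorem 2 gives

$$w_1\sim\frac1{\log n},\qquad\sigma_2\sim\frac2\pi\sqrt{\log n}.$$

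The wide component does absorb the extreme observations, but the component that carries almost all the weight still spreads without bound. With $K=3$,

$$w_1\sim\frac1{\log n\,\log\log n},\qquad w_2\sim\frac1{\log\log n},$$

$$\sigma_2\sim\frac2\pi\sqrt{\log n}\,\log\log n,\qquad\sigma_3\sim\frac2\pi\sqrt{\log\log n}.$$

The same weights, with the same leading constant one, arise for every $\nu<2$ and for every non-normal stable law, symmetric or not. For $\nu=2$ we have $\kappa=1$, and $K=2$ gives $w_1\sim1/(\ell_2\ell_3)$ and $\sigma_2^2\sim\ell_3$.

These limits are approached very slowly: $\log^* n\le3$ for all $n\le10^{1000000}$. The results thus also suggest why a few normal components can appear adequate for heavy-tailed data at practical sample sizes, although no fixed number is adequate in the limit.
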